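# NEARLY PARAMETRIC PREDICTION RATES OF THE BAYES METHOD FOR THE INVERSE SCATTERING PROBLEM WITH RANDOMLY TRUNCATED SIEVE PRIORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider three-dimensional inverse medium scattering at a fixed wave number, with the randomly truncated Gaussian wavelet prior studied by Furuya, Kow and Wang. For a sufficiently smooth ground truth in $H^s$, the posterior is known to recover the scattering amplitude at the rate $N^{-s/(2s+3)}\log N$. We show that the same posterior attains the rate $N^{-1/2}\exp(C\sqrt{\log N\log\log N})$, and that it uses only $N^{o(1)}$ wavelets. The true refractive index need not have any smoothness. We assume that it is real, stays away from the endpoints of the range of the link function, and equals $1$ outside the compact set used to define the prior. We also assume that this set has Lipschitz boundary. The proof uses multiple scattering to show that wavelet media of level $j$ reproduce the amplitude of any such index up to an error $\exp(-cj^2/\log j)$. The rates concern the scattering amplitude, not the $L^2$-error of the refractive index.

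## 1. Introduction

This work concerns the Bayes method for the inverse medium scattering problem. Fix $k>0$ and a bounded smooth domain $D\subset\mathbb R^3$. Let $n\in L^\infty(\mathbb R^3)$ be real and equal to $1$ outside $D$. For $\theta\in\mathbb S^2$, the total field $u_n(x,\theta)=e^{ikx\cdot\theta}+u_n^{\rm sca}(x,\theta)$ solves
$$\Delta u_n+k^2nu_n=0\quad\text{in }\mathbb R^3,\tag{1.1}$$
where $u_n^{\rm sca}$ obeys the Sommerfeld radiation condition. The scattering amplitude $G(n)=u_n^\infty$ is defined by
$$u_n^{\rm sca}(x,\theta)=\frac{e^{ik|x|}}{|x|}u_n^\infty(\theta',\theta)+o(|x|^{-1}),\qquad \theta'=x/|x|.\tag{1.2}$$
Let $\mu$ be the uniform probability measure on $\mathbb S^2\times\mathbb S^2$, and identify $\mathbb C$ with $\mathbb R^2$. The observations are
$$Y_i=G(n)(X_i)+\sigma W_i,\qquad X_i\sim\mu,\quad W_i\sim N(0,I_2),\quad i=1,\dots,N,\tag{1.3}$$
where $\sigma>0$ and all the $X_i$ and $W_i$ are independent.

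Continuing [FKW24], Furuya, Kow and Wang [FKW] studied the prior $n=\Phi(F)$, where $\Phi$ is a bounded link function and $F$ is a Gaussian wavelet series of regularity $t>3/2$, cut off at a random level $J$. Their analysis has two steps. First, by a theorem of Giordano and Nickl [GN20], the posterior of $G(n)$ contracts at the rate
$$\xi_N=N^{-s/(2s+3)}\log N\tag{1.4}$$
when the ground truth has Sobolev smoothness $s\ge t$. Second, a logarithmic stability estimate transfers this to $n$, on a set where the $H^t$-norm grows at most logarithmically.

The rate (1.4) is that of estimating an $H^s$ function of three variables, and it corresponds to the level $2^J\simeq N^{1/(2s+3)}$. The likelihood, however, sees only the amplitude. This leads to our question. *How many wavelets does the posterior really use, and how fast does it learn the scattering amplitude?*

We show that, under the assumptions of Section 2, it uses only $N^{o(1)}$ wavelets and learns the amplitude at the rate $N^{-1/2+o(1)}$. The exponent $1/2$ is optimal. Both statements hold uniformly over a class of merely measurable refractive indices, so discontinuous media are included.

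The set of all amplitudes is small, because they are analytic in the two directions. This kind of smallness underlies the instability results in [Man01, Isa13, KRS21]. It also lets an elementary projection estimator recover $G(n)$ at the rate $N^{-1/2}(\log N)^2$. But it does not settle the behavior of the posterior. The prior charges only wavelet media, and it makes fine levels extremely unlikely. We must therefore find a *coarse* wavelet medium whose amplitude is very close to the true one, although the medium itself may be a poor approximation of the truth.

For a linear analytic map one would match finitely many moments, as in the nearly parametric rates for Gaussian mixtures [GvdV01]. For a nonlinear map with surjective derivative one can use a fixed point argument, as in the construction of inclusions that are invisible in finitely many directions [BCN15]. Here the derivative may be very degenerate: at $n=1$ its range contains only functions of $\theta-\theta'$. We use the second derivative instead, that is, double scattering.

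More precisely, we minimize a penalized misfit over the wavelet space. If the Lagrange multiplier were large, then on a suitable small scale the double scattering term would have many negative directions. There would be more of them than effective constraints, which is impossible at a minimum. The principle of comparing the index of a Hessian with the number of constraints comes from second-order open mapping theorems in control theory [AS04, Chapter 20]. The work here is to verify it quantitatively for scattering in a rough medium.

The forward rates for nonlinear problems in [AN19, GN20, FKW24, FKW] all depend on a smoothness parameter and have exponent below $1/2$. The same is true of the recent adaptive theory of Giordano and Szabó [GS27] for truncated series priors. Under a Hölder stability assumption, it gives the rate $N^{-(s+\kappa)/(2s+2\kappa+d)}$, up to logarithms, for a $\kappa$-smoothing map in dimension $d$.

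We do not remove the conditioning from the $L^2$ result of [FKW]. The polynomial bound on the posterior norm of $F$ discussed there is improved to $N^{o(1)}$, but their stability argument needs a logarithmic bound.

Section 2 describes the model, and Section 3 states the results. The statistical theorems are proved in Section 4. Appendix A proves the approximation theorem, using a lemma on harmonic polynomials established in Appendix B.

## 2. The statistical model

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$, and $\|\cdot\|_p$ for the norm of $L^p(\mathbb R^3)$. Constants, including those implicit in $\lesssim$ and $\simeq$, may depend on the fixed ingredients of the model and the prior, and on the number $a$ below. They never depend on $N$, on the level $j$, or on the ground truth.

Let $\mathcal K\subset D$ be the closure of a nonempty open set with Lipschitz boundary. We use two consequences of this assumption.

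* **(K1)** There is $c_0>0$ such that $\mathcal K\cap B(z,r)$ contains a ball of radius $c_0r$ whenever $z\in\mathcal K$ and $0<r\le1$.
* **(K2)** The set $\{x\in\mathcal K:\operatorname{dist}(x,\partial\mathcal K)\le\varepsilon\}$ has measure $O(\varepsilon)$.

**Definition 2.1.** Let $M_0>1$. A *link function* is a smooth bijection $\Phi:\mathbb R\to(0,M_0)$ with $\Phi(0)=1$ and $\Phi'>0$, all of whose derivatives are bounded.

The lower bound on $\Phi'$ at infinity imposed in [FKW] is not needed. Fix $0<a<\min(1,M_0-1)$. The ground truth $n_0$ ranges over
$$\mathcal N_a=\{n\in L^\infty(\mathbb R^3):\ a\le n\le M_0-a,\ \ n=1\text{ outside }\mathcal K\}.\tag{2.1}$$
If $F_0\in H^s$ is supported in $\mathcal K$ and $s>3/2$, as in [FKW], then $\Phi(F_0)\in\mathcal N_a$ for some $a$.

For real $F\in L^2(\mathbb R^3)$ supported in $D$, put $\mathcal G(F)=G(\Phi(F))$. By Appendix A.1, the amplitudes of all indices with $0\le n\le M_0$ are uniformly bounded, and
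$$\|\mathcal G(F)-\mathcal G(F')\|\lesssim\|F-F'\|_2.\tag{2.2}$$

Let $\mathbb P^N_n$ be the law of the data $Z^N=(Y_i,X_i)_{i=1}^N$. Given a prior $\Pi$, the posterior can be written as
$$\Pi(S\mid Z^N)=\frac{\int_S\mathcal L_F\,d\Pi}{\int\mathcal L_F\,d\Pi},\qquad \mathcal L_F=\frac{d\mathbb P^N_{\Phi(F)}}{d\mathbb P^N_{n_0}}(Z^N).\tag{2.3}$$

## 3. Main results

Let $\{\Psi_{\ell r}\}$, $\ell\ge-1$, be an orthonormal basis of $L^2(\mathbb R^3)$ consisting of compactly supported Daubechies wavelets. The Haar basis is allowed. Let $R_\ell$ be the set of those $r$ for which $\operatorname{supp}\Psi_{\ell r}$ meets $\mathcal K$, so that $\#R_\ell\lesssim2^{3\ell}$. Fix $t>3/2$ and a real $\chi\in C_c^\infty(D)$ with $\chi=1$ on $\mathcal K$. The prior $\Pi$ is given by
$$F=\chi\sum_{-1\le\ell\le J}\ \sum_{r\in R_\ell}2^{-\ell t}F_{\ell r}\Psi_{\ell r},\qquad F_{\ell r}\overset{\rm iid}\sim N(0,1).\tag{3.1}$$
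We regard the prior and the posterior as laws of the pair $(J,(F_{\ell r}))$. The level $J\in\mathbb N\cup\{\infty\}$ is independent of the coefficients under $\Pi$. We assume that, for some $b>0$,
$$\Pi(J\ge j)\ge\exp(-2^{bj})\quad\text{for all large }j.\tag{3.2}$$
This covers geometric and Poisson levels, the untruncated Gaussian prior $J=\infty$, and the law used in [GN20, FKW], namely
$$\Pi(J>j)=\exp(-2^{3j}\log2^{3j}),\qquad j\ge1.\tag{3.3}$$

Put $\omega_N=\sqrt{\log N\,\log\log N}$.

**Theorem 3.1.** *Let $\mathcal K$ and $\Phi$ be as in Section 2, and let $\Pi$ satisfy (3.1) and (3.2) with $t>3/2$. There is $C>0$ such that, with $\Lambda_N=e^{C\omega_N}$,*
$$\Pi\Big(\|\mathcal G(F)-G(n_0)\|>\frac{\Lambda_N}{\sqrt N}\ \Big|\ Z^N\Big)\le e^{-\Lambda_N}$$
*and*
$$\big\|\mathbb E^\Pi[\mathcal G(F)\mid Z^N]-G(n_0)\big\|\le\frac{2\Lambda_N}{\sqrt N}$$
*with $\mathbb P^N_{n_0}$-probability tending to one, uniformly in $n_0\in\mathcal N_a$.*

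Since $\Lambda_N=N^{o(1)}$, the exponent of $N$ is optimal. Indeed, by (A.3), the amplitudes of the indices $1$ and $1+N^{-1/2}\mathbf 1_{\mathcal K}$ are at distance $\simeq N^{-1/2}$. The two laws of $Z^N$ have bounded Kullback–Leibler divergence, so no estimator has error $o(N^{-1/2})$ uniformly on $\mathcal N_a$.

The next theorem bounds the size of the model selected by the posterior.

**Theorem 3.2.** *In the setting of Theorem 3.1, suppose that $J$ has the law (3.3). There is $C'>0$ such that*
$$\Pi\Big(2^{3J}\le C'\Lambda_N,\ \ \sum_{\ell\le J}\sum_{r\in R_\ell}F_{\ell r}^2\le C'\Lambda_N\ \Big|\ Z^N\Big)\ge1-e^{-\Lambda_N}$$
*with $\mathbb P^N_{n_0}$-probability tending to one, uniformly in $n_0\in\mathcal N_a$.*

Thus $J\lesssim\omega_N$ under the posterior, whereas the level behind (1.4) is proportional to $\log N$. If the wavelets are of class $C^S$ with $S>t$, it also follows that $\|F\|_{H^t}^2\lesssim\Lambda_N$.

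Let
$$V_j=\operatorname{span}\{\Psi_{\ell r}:\ell\le j,\ r\in R_\ell\}.$$
Such a coarse truncation limits the accuracy in $n$ at an individual ground truth.

**Corollary 3.3.** *In the setting of Theorem 3.2, suppose that, for some $\beta>0$, we have $\inf_{f\in V_j}\|\Phi(\chi f)-n_0\|_2\ge2^{-\beta j}$ for all large $j$. Then, for some $C''$ depending also on $\beta$,*
$$\Pi\big(\|\Phi(F)-n_0\|_2\ge e^{-C''\omega_N}\mid Z^N\big)\to1$$
*in $\mathbb P^N_{n_0}$-probability. In particular, the posterior does not contract to $n_0$ in $L^2$ at any algebraic rate.*

These results rest on a deterministic theorem. Let $V_j^0=\{f\in V_j:\operatorname{supp}f\subset\mathcal K\}$, and note that $\chi f=f$ on this space. Let $U_j$ be the closed span in $L^2$ of $\{\Psi_{\ell r}:\ell>j,\ r\in R_\ell\}$. All spans are real.

**Theorem 3.4.** *Let $\mathcal K$ and $\Phi$ be as in Section 2, and let $0<\gamma\le1/2$. There are $c,C,j_0>0$ with the following property. For every $j\ge j_0$, every $n_0\in\mathcal N_a$, and every $g\in U_j$ with $\|g\|_2\le2^{-\gamma j}$, there is $f\in V_j^0$ with $\|f\|_2\le C$ and*
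$$\|\mathcal G(f+\chi g)-G(n_0)\|\le\exp\Big(-\frac{c\,j^2}{\log j}\Big).\tag{3.4}$$

The main case is $g=0$. The function $g$ lets us handle the levels of the prior above $j$.

**Remark 3.5.** Take $g=0$ and the Haar basis. Then for every $n_0\in\mathcal N_a$ and every small dyadic mesh size $h$, there is a voxel medium with values in $(0,M_0)$ whose amplitude is within
$$\exp\Big(-c\,\frac{\log^2(1/h)}{\log\log(1/h)}\Big)$$
of that of $n_0$. This is smaller than every power of $h$. By contrast, there is no uniform rate at all for approximating the elements of $\mathcal N_a$ by voxel media in $L^2$.

We do not know whether $j^2/\log j$ is optimal in (3.4), or whether $\Lambda_N$ can be replaced by a power of $\log N$.

## 4. Proof of theorems

In this section we take Theorem 3.4 for granted; it is proved in Appendix A.2. It gives the following lower bound on the prior mass.

**Proposition 4.1.** *Under the assumptions of Theorem 3.1, there is $C>0$ such that, for all large $N$ and all $n_0\in\mathcal N_a$, the set $\mathcal B_N=\{\|\mathcal G(F)-G(n_0)\|\le N^{-1/2}\}$ satisfies*
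$$\Pi(\mathcal B_N)\ge e^{-\Lambda_N},\qquad\Lambda_N=e^{C\omega_N}.$$

*Proof.* Let $\gamma=\min\{1/2,(t-3/2)/2\}$ and $j=\lceil C_*\omega_N\rceil$. For large $N$ we have $\log j\le\log\log N$. We can therefore choose $C_*$ so that the right side of (3.4) is at most $N^{-1}$.

Condition on a value $J\ge j$, and write $F=\chi(f+g)$ with independent $f\in V_j$ and $g\in U_j$. Since $\mathbb E\|g\|_2^2\lesssim2^{-(2t-3)j}$, we have $\|g\|_2\le2^{-\gamma j}$ with probability at least $1/2$.

Fix such a $g$, and let $f_g$ be given by Theorem 3.4. Put $d_j=\dim V_j\lesssim2^{3j}$. Suppose that each wavelet coefficient of $f-f_g$ has modulus at most $N^{-1}d_j^{-1/2}$. Then $F\in\mathcal B_N$ by (2.2).

On this cube of coefficients $\|f\|_2$ is bounded, so the Gaussian density of $f$ is at least $C^{-d_j}\exp(-C4^{jt})$. The cube therefore has probability at least $\exp(-C2^{3j}\log N-C4^{jt})$. Integrating in $g$ and $J$, we obtain
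$$-\log\Pi(\mathcal B_N)\lesssim2^{bj}+2^{3j}\log N+4^{jt},$$
which proves the proposition. $\square$

The remaining statistical argument follows the testing scheme of [GGvdV00].

*Proof of Theorem 3.1.* Put $\Delta_F=\mathcal G(F)-G(n_0)$. Under $\mathbb P^N_{n_0}$,
$$\log\mathcal L_F=-\frac1{2\sigma^2}\sum_i|\Delta_F(X_i)|^2+\frac1\sigma\sum_i\Delta_F(X_i)\cdot W_i .$$
Hence $\mathbb E|\log\mathcal L_F|\lesssim1$ for $F\in\mathcal B_N$. Apply Jensen's inequality to the prior conditioned on $\mathcal B_N$, and then Markov's inequality. With Proposition 4.1, this gives
$$\mathbb P^N_{n_0}\Big(\int\mathcal L_F\,d\Pi<e^{-2\Lambda_N}\Big)\lesssim\Lambda_N^{-1}.\tag{4.1}$$

Next we construct a test. Let $\varepsilon_N=\Lambda_N/\sqrt N$ and $K=\lceil\log N\rceil$. Let $e_1,\dots,e_{K^4}$ be the orthonormal products of two spherical harmonics of degree less than $K$. They satisfy $|e_\alpha|\le2K$. Define
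$$\hat u=\sum_\alpha\Big(\frac1N\sum_iY_i\overline{e_\alpha(X_i)}\Big)e_\alpha .$$
Under any $\mathbb P^N_n$ with $0\le n\le M_0$, the bias of $\hat u$ is at most $N^{-1}$, by (A.5). The centered real and imaginary parts of each coefficient are sub-Gaussian with variance proxy $O(K^2/N)$. A union bound gives
$$\mathbb P^N_n\big(\|\hat u-G(n)\|>\varepsilon_N/2\big)\le4K^4\exp(-c\Lambda_N^2/K^6)\le e^{-4\Lambda_N}\tag{4.2}$$
for large $N$.

Let $\phi$ be the indicator of $\{\|\hat u-G(n_0)\|>\varepsilon_N/2\}$, and let $S=\{\|\Delta_F\|>\varepsilon_N\}$. By (4.2),
$$\mathbb E^N_{n_0}\phi\le e^{-4\Lambda_N},\qquad\mathbb E^N_{n_0}\Big[(1-\phi)\int_S\mathcal L_F\,d\Pi\Big]\le e^{-4\Lambda_N}.$$
Thus $\int_S\mathcal L_F\,d\Pi\le e^{-3\Lambda_N}$ with probability at least $1-2e^{-\Lambda_N}$. Together with (4.1), this proves the first assertion.

Since the amplitudes are uniformly bounded, the error of the posterior mean on the same event is at most $\varepsilon_N+Ce^{-\Lambda_N}\le2\varepsilon_N$. $\square$

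*Proof of Theorem 3.2.* Let $j'$ be the least integer with $2^{3j'}\ge5\Lambda_N$. By (3.3), $\Pi(J>j')\le e^{-5\Lambda_N}$.

The sum of the $F_{\ell r}^2$ over $\ell\le j'$ is a chi-square variable with $d_{j'}\lesssim\Lambda_N$ degrees of freedom. It exceeds $C'\Lambda_N$ with probability at most $2^{d_{j'}/2}e^{-C'\Lambda_N/4}$.

For large $C'$, the complement $S$ of the set in the theorem therefore satisfies
$$\mathbb E^N_{n_0}\int_S\mathcal L_F\,d\Pi=\Pi(S)\le e^{-4\Lambda_N}.$$
Markov's inequality and (4.1) finish the proof. $\square$

*Proof of Corollary 3.3.* The spaces $V_j$ are nested. By Theorem 3.2, the posterior therefore concentrates on $\chi V_j$ for a deterministic level $j\simeq\omega_N$. Apply the hypothesis at this level. $\square$

## Appendix A. The scattering problem

### A.1. Forward problem

Let $\Omega$ be a ball containing the $2$-neighborhood of $D$. The estimates below are uniform over real $n$ with $|n|\le2M_0$ and $n=1$ outside $D$.

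Let $\mathcal R_0$ be the operator on $\Omega$ with kernel $\Xi(x,y)=e^{ik|x-y|}/(4\pi|x-y|)$, and put $V=k^2(n-1)$. By uniqueness for the direct problem and the Fredholm alternative, $I-\mathcal R_0V$ is invertible on $C(\overline\Omega)$ and on $L^2(\Omega)$. Moreover,
$$u_n(\cdot,\theta)=(I-\mathcal R_0V)^{-1}e^{ik\theta\cdot(\cdot)},\qquad G(n)(\theta',\theta)=\frac1{4\pi}\int e^{-ik\theta'\cdot y}V(y)u_n(y,\theta)\,dy;\tag{A.1}$$
see [CK19, Chapter 8] and [FKW, Appendix A.1].

The inverses are uniformly bounded on $C(\overline\Omega)$. Otherwise there would be potentials $V_i$ and unit vectors $v_i$ with $(I-\mathcal R_0V_i)v_i\to0$. Since $\mathcal R_0:L^2(\Omega)\to C(\overline\Omega)$ is compact, a subsequence satisfies $v_i\to v$ uniformly and $V_i\to V$ weak-$*$. Then $v=\mathcal R_0Vv$ with $v\neq0$, a contradiction. In particular, $u_n$ and $G(n)$ are uniformly bounded.

Let $\Gamma$ be the symmetric kernel of $\mathcal R=(I-\mathcal R_0V)^{-1}\mathcal R_0$. On $\Omega\times\Omega$,
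$$\operatorname{Re}\Gamma(x,y)=\frac1{4\pi|x-y|}+O(1),\qquad\operatorname{Im}\Gamma(x,y)=\frac k{16\pi^2}\int_{\mathbb S^2}u_n(x,\vartheta)\overline{u_n(y,\vartheta)}\,d\vartheta.\tag{A.2}$$
The first formula holds because $\Xi(\cdot,y)$ is bounded in $L^2(\Omega)$, uniformly in $y$. The second is elementary for $n=1$. The general case follows from
$$\mathcal R-\mathcal R^*=(I-\mathcal R_0V)^{-1}(\mathcal R_0-\mathcal R_0^*)\big((I-\mathcal R_0V)^{-1}\big)^*.$$

The map $G$ is smooth in $n\in L^\infty(D)$. Differentiating (A.1) gives
$$G'(n)h=\frac{k^2}{4\pi}\int h(x)u_n(x,-\theta')u_n(x,\theta)\,dx,\tag{A.3}$$
$$G''(n)(h,h)=\frac{k^4}{2\pi}\iint h(x)h(y)\Gamma(x,y)u_n(x,-\theta')u_n(y,\theta)\,dx\,dy.\tag{A.4}$$
Formula (A.3) implies (2.2).

Finally, let $E_K$ be the orthogonal projection of $L^2(\mu)$ onto the span of the products of spherical harmonics of degree less than $K$. Its complex rank is $K^4$. Replacing each plane wave in (A.1) by its Taylor polynomial of degree $K-1$ causes an error $O(C^K/K!)$. Hence, for large $K$,
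$$\|(I-E_K)G(n)\|\le e^{-K},\qquad\|(I-E_K)G'(n)h\|\le e^{-K}\|h\|_1.\tag{A.5}$$

### A.2. Proof of Theorem 3.4

Let $P_j$ be the orthogonal projection onto the closed span of all wavelets of level at most $j$. Its kernel is $O(2^{3j})$, vanishes when $|x-y|>C2^{-j}$, and reproduces constants. Thus $P_j$ enlarges supports by at most $C2^{-j}$, and
$$\|P_jh-h\|_\infty\lesssim2^{-j}\|\nabla h\|_\infty.\tag{A.6}$$
Also, $P_jh\in V_j$ whenever $h$ is supported in $\mathcal K$.

Throughout the proof $j$ is large. With the absolute constant $C_0$ of Lemma B.1, put
$$\varepsilon=2^{-\gamma j},\qquad\rho=\varepsilon^{1/60},\qquad L=j^{2(C_0+12)}.$$
Let $m$ be the largest integer with $L^m\le\rho^{-1/4}$, and put
$$\eta=L^{-m/2}=j^{-(C_0+12)m},\qquad\delta=L^{-m^2}.$$
Then
$$2^{-j}\le\varepsilon^2,\qquad m\simeq\frac j{\log j},\qquad\eta\ge\rho^{1/8},\qquad\log\frac1\delta\simeq\frac{j^2}{\log j}.$$
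We will prove (3.4) with $\delta$ on the right side.

**Step 1: a first approximation.** Let $\mathcal K_\varepsilon=\{x\in\mathcal K:\operatorname{dist}(x,\partial\mathcal K)>2\varepsilon\}$. With a nonnegative mollifier $\varphi_\varepsilon$ supported in $B(0,\varepsilon)$, define
$$n_1=1+\varphi_\varepsilon*\big((n_0-1)\mathbf 1_{\mathcal K_\varepsilon}\big),\qquad F_1=\Phi^{-1}(n_1).$$
Then $n_1\in\mathcal N_a$, $|F_1|\lesssim1$, $|\nabla F_1|\lesssim\varepsilon^{-1}$, and $P_jF_1\in V_j^0$. By (K2), every $C^1$ function $v$ satisfies
$$\Big|\int(n_0-n_1)v\Big|\lesssim\varepsilon\sup_{\mathcal K}(|v|+|\nabla v|).\tag{A.7}$$

Put $F_2=P_jF_1+\chi g$ and $q=n_0-\Phi(F_2)$. By (A.6), $\|F_2-F_1\|_2\lesssim\varepsilon$. Hence
$$q=(n_0-n_1)+q',\qquad\|q'\|_2\lesssim\varepsilon,\tag{A.8}$$
where $q'$ is supported within distance $C2^{-j}$ of $\mathcal K$.

**Step 2: a minimization problem.** For $f\in V_j^0$ and $\tau\in[0,1]$, let $n_{f,\tau}=\Phi(F_2+f)+\tau q$. This index is real and bounded by $2M_0$. Consider
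$$\mathcal E(f,\tau)=\delta^{-2}\|G(n_{f,\tau})-G(n_0)\|^2+\|f\|_2^2+\rho^{30}\tau .$$
This function is continuous and coercive, so it has a minimizer $(f,\tau)$. Since $n_{0,1}=n_0$, the minimum is at most $\rho^{30}$. Therefore
$$\|G(n_{f,\tau})-G(n_0)\|\le\delta,\qquad\|f\|_2\le\rho^{15}.\tag{A.9}$$
It suffices to prove that $\tau=0$, for then $P_jF_1+f$ has the required properties.

Write $n=n_{f,\tau}$ and $F=F_2+f$. Let $\psi=2\delta^{-2}(G(n)-G(n_0))$, so that $\|\psi\|\le2/\delta$. Define
$$w_0(x,y)=\frac{k^2}{4\pi}\int u_n(x,-\theta')u_n(y,\theta)\,\overline{\psi(\theta',\theta)}\,d\mu,\qquad w(x,y)=\operatorname{Re}\frac{w_0(x,y)+w_0(y,x)}2 .$$
The function $w$ is real and symmetric, solves (1.1) in each variable, and is $O(1/\delta)$ on $\Omega\times\Omega$. For real $h$, (A.3) gives
$$\operatorname{Re}\langle G'(n)h,\psi\rangle=\int h(x)w(x,x)\,dx.$$

For $z\in\mathcal K$, put
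$$\Theta_z(r)=\sup\{|w(x,y)|:x,y\in B(z,r)\}.$$
We claim that
$$\Theta_z(\rho)\le\rho^{-3}\quad\text{for all }z\in\mathcal K.\tag{A.10}$$

Assume (A.10) for the moment. By the interior gradient estimate in each variable, the gradient of $x\mapsto w(x,x)$ is $O(\rho^{-4})$ on $\mathcal K$. Then (A.7) and (A.8) give
$$\partial_\tau\mathcal E(f,\tau)=\rho^{30}+\int q(x)w(x,x)\,dx\ge\rho^{30}-C\rho^{56}>0.$$
This forces $\tau=0$.

It remains to prove (A.10). Suppose that it fails at a point $z$, and write $\Theta=\Theta_z$.

**Step 3: a scale on which $w$ is almost a polynomial.** We have $\rho L^{2m}\le\rho^{1/2}$ and
$$\Theta(\rho L^{2m})\le C/\delta\le L^{m^2}\Theta(\rho).$$
Hence one of the radii $r=\rho L^i$, $0\le i<2m$, satisfies
$$\Theta(Lr)\le L^{m/2}\Theta(r),\qquad\rho\le r\le Lr\le\rho^{1/2}.$$
Fix this $r$, and put $M=\Theta(r)>\rho^{-3}$. Let $\mathbb B$ be the unit ball, and let
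$$\tilde w(x,y)=M^{-1}w(z+rx,z+ry).$$
The supremum of $|\tilde w|$ equals $1$ on $\mathbb B\times\mathbb B$ and is at most $L^{m/2}$ on $L\mathbb B\times L\mathbb B$.

Let $H$ denote the harmonic extension of boundary values to $L\mathbb B$. It is a contraction in the supremum norm. We have $|\Delta_x\tilde w|+|\Delta_y\tilde w|\lesssim r^2|\tilde w|$ and $I-H_xH_y=(I-H_x)+H_x(I-H_y)$. The maximum principle therefore gives
$$|\tilde w-H_xH_y\tilde w|\le C(Lr)^2L^{m/2}\le C\rho L^{m/2}\le\eta.$$

Expand $H_xH_y\tilde w$ in homogeneous harmonic polynomials in each variable. On $\mathbb B\times\mathbb B$, the term of bidegree $(i,i')$ is bounded by $(2i+1)(2i'+1)L^{m/2-i-i'}$. Let $p$ be the sum of the terms with $i,i'\le m$. The other terms contribute at most $CmL^{-m/2-1}\le\eta$.

Thus $p$ is real and symmetric, and it is harmonic and of degree at most $m$ in each variable. It satisfies
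$$\sup_{\mathbb B\times\mathbb B}|\tilde w-p|\le2\eta,\qquad\sup_{\mathbb B\times\mathbb B}|p|\ge\tfrac12.\tag{A.11}$$

**Step 4: admissible variations.** By (K1), there is a ball $B(z',4r')\subset\mathcal K\cap B(z,r)$ with $r'=c_0r/4$. Let $h$ be a real function supported in $B(z',3r')$, with $|h|\le1$ and $|\nabla h|\le\varepsilon^{-1}$. Define
$$h^\sharp=P_j\big(h/\Phi'(F_1)\big)\in V_j^0,\qquad\tilde h=\Phi'(F)h^\sharp.$$
When $f$ moves in the direction $h^\sharp$, the index $n$ moves in the direction $\tilde h$. Both functions depend linearly on $h$, are $O(1)$, and are supported within distance $C2^{-j}$ of $\operatorname{supp}h$. Since $\|F-F_1\|_2\lesssim\rho^{15}$, estimate (A.6) gives
$$\|\tilde h-h\|_2\lesssim\rho^{15}.\tag{A.12}$$

**Step 5: the first-order condition.** Minimality in the direction $h^\sharp$ gives
$$\int\tilde h(x)w(x,x)\,dx=-2\int fh^\sharp.$$
By (A.9) and (A.12), it follows that $|\int h(x)w(x,x)\,dx|\lesssim\rho^{15}M$.

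For $x_0\in B(z',2r')$, take $h(x)=(1-\rho^{-4}|x-x_0|)_+$, so that $\int h\simeq\rho^{12}$. By the gradient estimate, the oscillation of $w(x,x)$ on $\operatorname{supp}h$ is $O(M\rho^4/r)$, which is $O(M\rho^3)$. Consequently
$$|w(x,x)|\lesssim\rho^3M\quad\text{on }B(z',2r').\tag{A.13}$$
Let $\mathbb B'=(B(z',r')-z)/r$, a ball of radius $c_0/4$. By (A.11) and (A.13),
$$|p(x,x)|\le3\eta\quad\text{on }\mathbb B'.\tag{A.14}$$

**Step 6: many negative directions.** Choose $j^9$ disjoint balls $B(x_i,j^{-4})\subset\mathbb B'$, and put
$$p_i(x,y)=p(x_i+j^{-4}x,\ x_i+j^{-4}y).$$
A polynomial of degree $m$ that is bounded by $1$ on $\mathbb B$ is bounded by $(2R)^m$ on $R\mathbb B$, for $R\ge1$. Applying this in each variable and using (A.11), we get
$$\sup_{\mathbb B\times\mathbb B}|p_i|\ge\tfrac12(4j^4)^{-2m}\ge j^{-9m}.$$

Apply Lemma B.1(b) to $p_i$, and transport the resulting function to $B(x_i,j^{-4})$. We obtain $h_i=\Delta^{m+1}v_i$, with $v_i\in C_c^\infty(B(x_i,j^{-4}))$, $|h_i|\le1$ and $|\nabla h_i|\le j^4$. The form $Q_p$ defined in (B.1) scales with the fifth power of length. Using (A.14) and $m\le j$, we find
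$$Q_p(h_i,h_i)\le j^{-20}\big(-j^{-(C_0+9)m}+3C_0^m\eta\big)\le-j^{2m}\eta.$$

By Lemma B.1(a), $Q_p(h_i,h_{i'})=0$ for $i\ne i'$. Thus, for every unit vector $\alpha\in\mathbb R^{j^9}$, the function $h_\alpha=\sum_i\alpha_ih_i$ satisfies
$$Q_p(h_\alpha,h_\alpha)\le-j^{2m}\eta.\tag{A.15}$$

**Step 7: the second-order condition.** The function $h(x)=h_\alpha((x-z)/r)$ is admissible in Step 4. With $K=j^2$, the equation $E_KG'(n)\tilde h=0$ imposes at most $2j^8<j^9$ real linear conditions on $\alpha$. Choose a unit vector satisfying them. Since $e^{-j^2}\le\delta$, estimate (A.5) gives
$$\|G'(n)\tilde h\|\le\delta\|\tilde h\|_1\lesssim\delta r^3.\tag{A.16}$$

The second derivative of $\mathcal E$ in the direction $h^\sharp$ is nonnegative:
$$0\le2\delta^{-2}\|G'(n)\tilde h\|^2+2\|h^\sharp\|_2^2+\int\Phi''(F)(h^\sharp)^2w(x,x)\,dx+\operatorname{Re}\langle G''(n)(\tilde h,\tilde h),\psi\rangle.\tag{A.17}$$
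The first two terms are $O(r^3)$. The third is $O(r^3\rho^3M)$, by (A.13). By (A.4) and the symmetry of $\Gamma$, the fourth equals $2k^2(I_1-\operatorname{Im}I_2)$, where
$$I_1=\iint\tilde h(x)\tilde h(y)\,(\operatorname{Re}\Gamma)\,w\,dx\,dy,\qquad I_2=\iint\tilde h(x)\tilde h(y)\,(\operatorname{Im}\Gamma)\,w_0\,dx\,dy.$$

Insert the second formula of (A.2) and the definition of $w_0$ into $I_2$. The $x$-integral is a constant multiple of $(G'(n)\tilde h)(\theta',\vartheta)$, and the $y$-integral is $O(\|\tilde h\|_1)$. By (A.16),
$$|I_2|\lesssim\|G'(n)\tilde h\|\,\|\tilde h\|_1\,\|\psi\|\lesssim r^6.$$

In $I_1$ we make three successive replacements.

1. We replace $\tilde h$ by $h$. The kernel $|x-y|^{-1}$ has norm $O(r^2)$ on $L^2(B(z,r))$, so by (A.12) the error is $O(Mr^{7/2}\rho^{15})$.
2. We replace $\operatorname{Re}\Gamma$ by $(4\pi|x-y|)^{-1}$. By (A.2), the error is $O(Mr^6)$.
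3. After rescaling, we replace $\tilde w$ by $p$. By (A.11), the error is $O(Mr^5\eta)$.

Since $\rho\le r\le\eta$, we obtain
$$I_1=Mr^5\big(Q_p(h_\alpha,h_\alpha)+O(\eta)\big).$$

Now divide (A.17) by $Mr^5$. Both $(Mr^2)^{-1}$ and $\rho^3r^{-2}$ are at most $\rho\le\eta$. It follows that
$$Q_p(h_\alpha,h_\alpha)\ge-C\eta.$$
For large $j$ this contradicts (A.15). Hence (A.10) holds, and the theorem is proved. $\square$

## Appendix B. The double scattering form

For a polynomial $p$ on $\mathbb R^3\times\mathbb R^3$, define
$$Q_p(h,h')=\iint\frac{p(x,y)}{4\pi|x-y|}\,h(x)h'(y)\,dx\,dy.\tag{B.1}$$

**Lemma B.1.** *There is an absolute constant $C_0$ with the following property. Let $m\ge2$. Let $p(x,y)=p(y,x)$ be a real polynomial that is harmonic and of degree at most $m$ in each variable.*

*(a) If $v,h\in C_c^\infty(\mathbb R^3)$ have disjoint supports, then $Q_p(\Delta^{m+1}v,h)=0$.*

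*(b) There is a real $v\in C_c^\infty(\mathbb B)$ such that $h=\Delta^{m+1}v$ satisfies $\|h\|_\infty+\|\nabla h\|_\infty\le1$ and*
$$Q_p(h,h)\le-m^{-C_0m}\sup_{\mathbb B\times\mathbb B}|p|+C_0^m\sup_{x\in\mathbb B}|p(x,x)|.$$

*Proof.* All constants in this proof are absolute. We may assume that $\sup_{\mathbb B\times\mathbb B}|p|=1$. Write $[P]$ for the sum of the moduli of the coefficients of a polynomial $P$. We use the following standard fact. For polynomials of degree $O(m)$ in at most six variables, $[P]$ and the $L^2$ and supremum norms on any fixed bounded open set agree up to factors $C^m$.

*A differential operator.* Write
$$p(y+\zeta,y)=\sum_{i=0}^m\pi_i(\zeta;y),$$
where $\pi_i$ is harmonic and homogeneous of degree $i$ in $\zeta$. Any homogeneous harmonic polynomial $\pi$ of degree $i$ satisfies $\pi(\partial_\xi)|\xi|^{-2}=(-2)^ii!\,\pi(\xi)|\xi|^{-2i-2}$ for $\xi\ne0$. Taking Fourier transforms gives
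$$(-\Delta)^{i+1}\frac{\pi(x)}{4\pi|x|}=(-2)^ii!\,\pi(\partial)\delta_0.$$
Let $S$ be the integral operator with the kernel in (B.1). It follows that
$$(-\Delta)^{m+1}Sh=\sum_\beta\partial^\beta(b_\beta h),\tag{B.2}$$
where
$$b(y,\zeta):=\sum_\beta b_\beta(y)\zeta^\beta=\sum_{i=0}^m(-2)^ii!\,(-|\zeta|^2)^{m-i}\pi_i(\zeta;y).$$
The operator in (B.2) is local, which proves (a).

*A lower bound for the form.* The $\pi_i(\cdot;y)$ are orthogonal on the unit sphere. Hence
$$\|b(y,\cdot)\|^2_{L^2(\mathbb S^2)}\ge\sum_i\|\pi_i(\cdot;y)\|^2_{L^2(\mathbb S^2)}\ge\|p(y+\cdot,y)\|^2_{L^2(\mathbb B)},$$
and so $C^{-m}\le[b]\le m^{Cm}$.

Rewrite the right side of (B.2) as $\sum_\beta b'_\beta\,\partial^\beta h$, and let $b'=\sum_\beta b'_\beta(y)\zeta^\beta$. By Leibniz' rule,
$$b'=\exp(\partial_y\cdot\partial_\zeta)\,b,\qquad b=\exp(-\partial_y\cdot\partial_\zeta)\,b'.$$
On polynomials of degree $O(m)$, each of these operators increases $[\,\cdot\,]$ by a factor of at most $m^{Cm}$. Thus $m^{-Cm}\le[b']\le m^{Cm}$. We can therefore fix $\zeta\in\mathbb R^3$ with $1\le|\zeta|\le2$ such that
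$$d(x)=(-|\zeta|^2)^{m+1}b'(x,\zeta)\qquad\text{satisfies}\qquad\int_{\mathbb B/4}d^2\ge m^{-Cm}.$$

Choose nonnegative cutoffs $\chi_1\in C_c^\infty(\mathbb B)$ and $\chi_2\in C_c^\infty(\mathbb B/2)$ that equal $1$ on $\mathbb B/2$ and on $\mathbb B/4$, respectively. We take them in a fixed Gevrey class, so that their derivatives of order at most $2m+3$ are bounded by $m^{Cm}$. Put
$$h_1=(-\Delta)^{m+1}\big(\chi_1e^{\zeta\cdot x}\big),\qquad h_2=(-\Delta)^{m+1}\big(\chi_2e^{-\zeta\cdot x}d\big).$$
Their $C^1$ norms are at most $m^{Cm}$. By (B.2),
$$Q_p(h_2,h_1)=\int\chi_2d^2\ge m^{-Cm}.$$
Since $Q_p$ is symmetric, polarization and normalization give $h=\Delta^{m+1}v$, with $v\in C_c^\infty(\mathbb B)$, such that
$$\|h\|_\infty+\|\nabla h\|_\infty\le1,\qquad|Q_p(h,h)|\ge m^{-Cm}.\tag{B.3}$$

*The sign.* For $O\in SO(3)$, let $\phi(O)=Q_p(h\circ O,h\circ O)$. Moving the rotation onto $p$ shows that $\phi$ has Lipschitz constant at most $C^m$. With (B.3), this gives
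$$\int|\phi|\ge m^{-Cm},$$
where the integral is taken with respect to the Haar probability measure.

On the other hand, $\int\phi=Q_{\bar p}(h,h)$, where $\bar p$ is the average of $p$ over simultaneous rotations of $x$ and $y$. By Schur's lemma,
$$\bar p(x,y)=\sum_{i=0}^m\gamma_i|x|^i|y|^i\,\mathrm P_i\Big(\frac{x\cdot y}{|x||y|}\Big),$$
where the $\mathrm P_i$ are the Legendre polynomials. Now $\bar p(x,x)=\sum_i\gamma_i|x|^{2i}$ is the spherical mean of $p(x,x)$. Hence
$$\Big|\int\phi\,\Big|\le C\sum_i|\gamma_i|\le C^m\sup_{x\in\mathbb B}|p(x,x)|.$$
Consequently
$$\min\{0,\min\phi\}\le\frac12\int\phi-\frac12\int|\phi|\le-m^{-Cm}+C^m\sup_{x\in\mathbb B}|p(x,x)|.$$
The left side is the value of $Q_p$ at either the zero function or a rotation of $h$. Both are of the required form, so (b) follows. $\square$
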